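# Optimal Stopping of Functionals with Arbitrary Time Dependence, with Applications to Impulse Control with Delay and No Decision Lag

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider finite horizon optimal stopping of a càdlàg strong Markov process on a Polish space. We prove that the value is continuous in the initial state for all bounded continuous rewards if and only if the semigroup preserves bounded continuous functions and the process satisfies a compact containment condition. For such processes we treat every bounded Borel reward that is equicontinuous in the state, with no regularity in time. The value functions are equicontinuous and stable under hypo-convergence of the reward, and their jumps in time are computed exactly.

We apply this to impulse control with execution delay, bounded continuous data and closed constraints on the orders. We assume a bound on the gain from impulses, which holds, for example, if every impulse costs at least a fixed positive amount. The value is then continuous and an optimal strategy exists. The decision lag may be zero, and the horizon may be infinite if there is discounting. These are the two extensions proposed by Palczewski and Stettner.

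**Keywords:** optimal stopping, Feller property, compact containment, discontinuous functional, impulse control, execution delay

## 1. Introduction

The existence of optimal stopping times has been well understood since the work of Bismut and Skalli [5] and El Karoui [10]; see also Kobylanski and Quenez [15]. The continuity of the value function of a Markov problem is a separate question. For continuous rewards it was obtained under Feller-type assumptions by Mackevicius [16], through time discretization, and by Stettner and Zabczyk [22]. Later work includes the penalty method on Polish spaces [21], convergence of values for continuous rewards [7], and unbounded risk-sensitive costs [13]. Bassan and Ceci [2] proved semicontinuity of the value for semicontinuous rewards. Discontinuities at a spatial boundary are studied in [19].

The closest work is that of Palczewski and Stettner [18]. They assume that the state space is locally compact and that the semigroup preserves $\mathcal C_0$, the continuous functions vanishing at infinity. Their rewards are continuous apart from finitely many jumps in time, and in the case of several jumps the direction of each jump is prescribed. They also show by an example that preservation of bounded continuous functions alone does not give a continuous value.

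We study the problem

$$V(F,x)=\sup_{\tau\le T}\mathbb E^x F(\tau,X_\tau).$$

Theorem 3.1 improves the main stopping theorem of [18] in two ways.

First, it identifies the exact class of processes. Among càdlàg strong Markov processes on a Polish space, all bounded continuous rewards have continuous values if and only if conditions (F1)–(F2) of Section 2 hold. Sufficiency for continuous rewards is in line with [16, 18, 22]. We have not found the necessity in the literature.

Second, it removes all regularity in time. The reward need only be bounded, Borel and equicontinuous in $x$, and stopping may be restricted to any Borel set of dates with a last element. A fixed time grid cannot approximate such problems. We use a grid adapted to the reward, whose size is bounded independently of the reward's behaviour in time.

Our application is impulse control with execution delay. Øksendal and Sulem [17], Bruder and Pham [6] and Palczewski and Stettner [18] impose a positive decision lag, which bounds the number of pending orders. In the non-Markovian models of [9, 12], consecutive orders are separated by the delay. The random-delay model of [3] allows a finite number of pending orders. Jönsson and Perninge [14] treat delay in the coefficients rather than in the execution. Bar-Ilan and Sulem [1] allow arbitrarily many pending orders in a particular inventory model.

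The paper [18] closes with two problems: to remove the decision lag, and to pass to an infinite horizon. Theorem 4.1 solves both for bounded continuous data under a condition (A3) on the costs. This condition is automatic when the lag is positive, so the theorem contains [18, Theorem 5.1]. Proposition 4.6 confirms the continuity properties anticipated in [18].

Section 2 derives the properties of the process that we need. Section 3 treats optimal stopping and Section 4 impulse control.

## 2. Properties of Feller processes with compact containment

Let $E$ be a Polish space with a complete metric $\rho$. Let $\mathcal C$ be the space of bounded continuous functions on $E$, with the supremum norm. Let $(X_t)$ be a time-homogeneous strong Markov process with càdlàg paths in $E$, a Borel family of laws $\mathbb P^x$, and semigroup $P_t$. Unless stated otherwise, stopping times refer to the usual augmentation of its natural filtration. We consider two conditions.

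**(F1)** $P_t\mathcal C\subseteq\mathcal C$ for all $t\ge0$.

**(F2)** For every compact $K\subseteq E$, $T<\infty$ and $\varepsilon>0$ there is a compact $L\supseteq K$ such that
$$\inf_{x\in K}\mathbb P^x\{X_t\in L\text{ for all }t\le T\}\ge1-\varepsilon .$$

The processes of [18] satisfy both, by Proposition 2.1 and Corollary 2.2 there.

Both conditions also hold if the processes $X^x$ can be built on one space so that $\sup_{t\le T}\rho(X^{x_n}_t,X^x_t)\to0$ in probability whenever $x_n\to x$. Indeed, the laws $\mathbb P^x$, $x\in K$, then form a compact, hence tight, family on the Skorokhod space. This covers $dX=-X^3dt+dW$, whose semigroup does not preserve $\mathcal C_0$, and stochastic equations with Lipschitz coefficients in Hilbert spaces.

For $a>0$ and a bounded continuous pseudometric $d$ on $E$, put

$$\mathcal H=\{\phi:\ \|\phi\|\le a,\ |\phi(x)-\phi(y)|\le d(x,y)\text{ for all }x,y\}.$$

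Every uniformly bounded family that is equicontinuous at each point lies in such a set: take $d(x,y)=\sup|\phi(x)-\phi(y)|$ over the family. The set $\mathcal H$ is closed under suprema. It is compact and metrizable for pointwise convergence, and convergence in $\mathcal H$ is uniform on compact sets.

The next two lemmas establish an Aldous-type condition. For related results under a Lyapunov condition see [11].

**LEMMA 2.1** *Conditions (F1)–(F2) imply*

**(F3)** *for each $\phi\in\mathcal C$, $\ \sup_{\tau\le\delta}\mathbb E^x\phi(X_\tau)\to\phi(x)$ as $\delta\downarrow0$, uniformly on compact sets.*

***Proof.*** Let $\|\phi\|\le1$, and take $L$ from (F2) for $K$, $T=1$ and $\varepsilon$. The functions $\phi_n=n\int_0^{1/n}P_s\phi\,ds$ are continuous, bounded by $1$, and converge pointwise to $\phi$. They therefore converge weakly in the space of continuous functions on $L$. By Mazur's theorem, some convex combination $\psi$ of them satisfies $|\psi-\phi|\le\varepsilon$ on $L$.

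Let $\chi$ be the same combination of the functions $n(P_{1/n}\phi-\phi)$. Then $P_t\psi-\psi=\int_0^tP_s\chi\,ds$, so $\psi(X_t)-\int_0^t\chi(X_s)ds$ is a martingale. For $x\in K$ and $\tau\le\delta\le1$,

$$\mathbb E^x\phi(X_\tau)\le\mathbb E^x\psi(X_\tau)+3\varepsilon\le\phi(x)+4\varepsilon+\delta\|\chi\|.$$

The lower bound comes from $\tau=0$. ■

**LEMMA 2.2** *Assume (F2) and (F3). For every bounded continuous pseudometric $d$, compact $K$ and $T<\infty$,*

$$\omega(\delta):=\sup_{x\in K}\,\sup_{\tau\le T}\,\mathbb E^x\Big\{\sup_{s\le\delta}d(X_\tau,X_{\tau+s})\Big\}\longrightarrow0\qquad(\delta\downarrow0).$$

***Proof.*** By (F2) and the strong Markov property, it suffices to treat $\tau=0$ for an arbitrary compact set $K$. Fix $r>0$ and cover $K$ by finitely many sets $\{d(\cdot,y)<r\}$. For one of them put

$$\phi=1\wedge\frac{(d(\cdot,y)-r)^+}{r},\qquad\theta=\inf\{s:d(X_s,y)>2r\}.$$

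If $x\in K$ and $d(x,y)<r$, then $\phi(x)=0$ and $\mathbb P^x\{\theta\le\delta\}\le\mathbb E^x\phi(X_{\theta\wedge\delta})$. By (F3) this tends to zero uniformly in such $x$. On $\{\theta>\delta\}$ we have $\sup_{s\le\delta}d(x,X_s)\le3r$. ■

**COROLLARY 2.3** *Assume (F1)–(F2).*

*i) If stopping times $\tau_n$ increase to $\tau$, then $X_{\tau_n}\to X_\tau$ a.s. on $\{\tau<\infty\}$.*

*ii) The map $(t,\phi,x)\mapsto P_t\phi(x)$ is continuous on $[0,\infty)\times\mathcal H\times E$.*

***Proof.*** (i) We may assume that $\tau$ is bounded. The limit exists a.s. because the paths are càdlàg. Lemma 2.2 with $d=\rho\wedge1$ identifies it as $X_\tau$.

(ii) Let $(t_n,\phi_n,x_n)\to(t,\phi,x)$ and $K=\{x,x_1,x_2,\dots\}$. Then

$$|P_{t_n}\phi_n(x_n)-P_t\phi(x)|\le\omega(|t_n-t|)+P_t|\phi_n-\phi|(x_n)+|P_t\phi(x_n)-P_t\phi(x)|.$$

The three terms vanish by Lemma 2.2, (F2) and (F1), respectively. ■

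## 3. Optimal stopping of functionals with arbitrary time dependence

### 3.1. The value function and optimal stopping times

Fix $0<T<\infty$ and a set $\mathcal H$ as above. Let $\mathcal R$ be the class of Borel functions $F:[0,\infty)\times E\to[-\infty,\infty)$ with the following property. There is a set of dates $A_F\subseteq[0,T]$, having a largest element $\ell$, such that

$$F(t,\cdot)\in\mathcal H\quad\text{for }t\in A_F,\qquad F(t,\cdot)\equiv-\infty\quad\text{for }t\notin A_F.$$

The value $-\infty$ forbids stopping. For $D\subseteq A_F$, let $F|_D$ denote the reward with its dates restricted to $D$. Define

$$V(F,x)=\sup_{\tau\le T}\mathbb E^xF(\tau,X_\tau),\qquad w(s,x)=V\big(F(s+\cdot,\cdot),x\big),\quad 0\le s\le\ell,$$

and

$$F^*(t,x)=\lim_{r\downarrow0}\ \sup_{|u-t|<r}F(u,x).$$

The envelope $F^*$ belongs to $\mathcal R$. By equicontinuity it is jointly upper semicontinuous (u.s.c.).

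For $F_n,F\in\mathcal R$ we use the two halves of hypo-convergence in the time variable:

**(U)** $\limsup_nF_n(t_n,y)\le F^*(t,y)$ for all $y$ and all $t_n\to t$.

**(L)** For all $(t,y)$ there are $t_n\to t$ with $\liminf_nF_n(t_n,y)\ge F(t,y)$.

**THEOREM 3.1** *The following are equivalent:*

*a) $X$ satisfies (F1) and (F2);*

*b) for every $T>0$ and every bounded continuous $F$ on $[0,T]\times E$, the function $x\mapsto\sup_{\tau\le T}\mathbb E^xF(\tau,X_\tau)$ is continuous.*

*If these conditions hold, then for every $T$ and $\mathcal H$:*

*i) The family $\{V(F,\cdot):F\in\mathcal R\}$ is equicontinuous.*

*ii) $V(F,\cdot)=V(F^*,\cdot)$. If $x_n\to x$, then (U) implies $\limsup V(F_n,x_n)\le V(F,x)$, and (L) implies $\liminf V(F_n,x_n)\ge V(F,x)$.*

*iii) The function $w$ has one-sided limits in time, uniformly on compact subsets of $E$, and*

$$w(s,x)=\max\big(F(s,x),\,w(s+,x)\big),\qquad 0\le s<\ell,$$

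$$w(s-,x)=\max\big(w(s,x),\,\limsup_{u\uparrow s}F(u,x)\big),\qquad 0<s\le\ell.$$

*iv) For every compact $K$ and $\varepsilon>0$ there is an integer $m$ such that each $F\in\mathcal R$ admits a set $D\subseteq A_F$ of at most $m$ dates with $V(F,\cdot)\le V(F|_D,\cdot)+\varepsilon$ on $K$.*

*v) For $\varepsilon\ge0$ let*
$$\tau^\varepsilon=\inf\{t\le\ell:\ w(t,X_t)\le F(t,X_t)+\varepsilon\}.$$
*If every $F(\cdot,x)$ is u.s.c. from the right, then $\tau^\varepsilon$ is $\varepsilon$-optimal for $\varepsilon>0$. If every $F(\cdot,x)$ is u.s.c., then $\tau^0$ is optimal, the infimum defining it is attained, and $\tau^\varepsilon\uparrow\tau^0$ a.s. as $\varepsilon\downarrow0$.*

To recover [18, Theorem 3.1], take the reward equal to $f(s+t,x,b)$ for $t<T-s$ and to $g(T,x,b)$ at $t=T-s$. Conditions (U) and (L) hold along convergent sequences of parameters $(s,T,b)$ whose limit has $s<T$. As $T-s\downarrow0$, they hold with the limiting reward $f\vee g$ at the single date $0$. The rewards of [18, Theorems 3.8 and 4.2] are u.s.c. in time, so all of (i)–(v) apply to them. Assertions (i)–(iv) need neither finitely many jumps nor a sign condition on the jumps.

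Equicontinuity cannot be replaced by continuity of each $F(t,\cdot)$. For the motionless process on $[0,1]$, the reward $F(t,x)=1\wedge(x/t)$, with $F(0,\cdot)=0$, has value $1_{\{x>0\}}$.

A bounded continuous $F$ on $[0,T]\times E$ has equicontinuous sections, so (i) implies (b). We now assume (a) and prove (i)–(v) through three lemmas. The implication from (b) to (a) is proved in Subsection 3.2.

For $p=((t_1,\phi_1),\dots,(t_m,\phi_m))\in([0,T]\times\mathcal H)^m$ put

$$F_p(t,x)=\max\{\phi_i(x):t_i=t\},\qquad B(p,x)=V(F_p,x),$$

with $\max\emptyset=-\infty$. Write $\operatorname{gr}F=\{(t,F(t,\cdot)):t\in A_F\}$. Clearly $B(p,\cdot)\le V(F,\cdot)$ when $p\in(\operatorname{gr}F)^m$.

**LEMMA 3.2** *The function $B$ is continuous on $([0,T]\times\mathcal H)^m\times E$.*

***Proof.*** The finitely many orderings of the dates define closed sets that cover the domain. So we may assume $t_1\le\dots\le t_m$. Backward induction gives

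$$\psi_m=\phi_m,\qquad\psi_i=\max(\phi_i,\,P_{t_{i+1}-t_i}\psi_{i+1}),\qquad B=P_{t_1}\psi_1 .$$

These formulas remain valid when dates coincide.

Suppose $\psi_{i+1}$ is jointly continuous in $(p,x)$. Since $p$ ranges over a compact set, the sections of $\psi_{i+1}$ lie in some set $\mathcal H'$ and depend continuously on $p$. Corollary 2.3(ii) then shows that $\psi_i$ is jointly continuous. The same argument applies to $B$. ■

**LEMMA 3.3** *For every compact $K$ and $\varepsilon>0$ there is $m$ such that each $F\in\mathcal R$ admits $p\in(\operatorname{gr}F)^m$ with $V(F,\cdot)\le B(p,\cdot)+\varepsilon$ on $K$.*

***Proof.*** Put $\eta=\varepsilon/(5+2a)$. Take $L$ from (F2) for $K,T,\eta$, and take $\delta$ with $\omega(\delta)\le\eta$. Let $y_1,\dots,y_N$ be an $\eta$-net of $L$ for $d$. Divide $[0,T]$ into $\lceil T/\delta\rceil$ intervals $I_i$ of length at most $\delta$. For $\lambda=(i,j,l)$, with $l\in\mathbb Z$, put

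$$A_\lambda=\{t\in I_i\cap A_F:\ l\eta\le F(t,y_j)<(l+1)\eta\}.$$

At most $m=\lceil T/\delta\rceil\,N\,\lceil 2a/\eta+2\rceil$ of these sets are non-empty.

For each non-empty $A_\lambda$ let $t_\lambda=\sup A_\lambda$. Let $\phi_\lambda\in\mathcal H$ be a limit of $F(t,\cdot)$ along a sequence in $A_\lambda$ that tends to $t_\lambda$. Then $\phi_\lambda(y_j)\ge l\eta$. Let $\bar p$ list the pairs $(t_\lambda,\phi_\lambda)$, with repetitions if needed to reach length $m$.

Let $\tau$ be a stopping time with values in $A_F$. Let $j$ be the first index minimizing $d(X_\tau,y_j)$, and let $\lambda=(i,j,l)$ be the triple with $\tau\in A_\lambda$. This triple is $\mathcal F_\tau$-measurable, and $\hat\tau=t_\lambda\in[\tau,\tau+\delta]$. Hence $\hat\tau$ is a stopping time. On $\{X_\tau\in L\}$,

$$F(\tau,X_\tau)\le F(\tau,y_j)+\eta\le\phi_\lambda(y_j)+2\eta\le\phi_\lambda(X_{\hat\tau})+3\eta+d(X_\tau,X_{\hat\tau}).$$

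Taking expectations gives $V(F,\cdot)\le B(\bar p,\cdot)+(4+2a)\eta$ on $K$.

Finally, $\bar p$ lies in the closure of $(\operatorname{gr}F)^m$. By Lemma 3.2 it can be replaced by an element of that set at a further cost of at most $\eta$, uniformly on $K$. ■

***Proof of (i)–(iv).*** Assertion (iv) is Lemma 3.3.

Let $x_n\to x$, and apply that lemma with $K=\{x,x_1,x_2,\dots\}$. Then

$$\sup_{F\in\mathcal R}|V(F,x_n)-V(F,x)|\le\varepsilon+\sup_p|B(p,x_n)-B(p,x)|.$$

The last term tends to zero by Lemma 3.2 and compactness. This proves (i).

Assume (L), and pass to a subsequence realizing $\liminf V(F_n,x_n)$. Choose $p=((t_i,\phi_i))_{i\le m}\in(\operatorname{gr}F)^m$ with $B(p,x)\ge V(F,x)-\varepsilon$. Let $(y_j)$ be dense in $E$. For each $i,j$, condition (L) provides $t^n_{ij}\to t_i$ with $\liminf_nF_n(t^n_{ij},y_j)\ge\phi_i(y_j)$. Along a diagonal subsequence, $F_n(t^n_{ij},\cdot)\to\psi_{ij}$ in $\mathcal H$ for all $i,j$.

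The continuous function $\sup_j\psi_{ij}$ dominates $\phi_i$ on a dense set, hence everywhere. Put $q_J=((t_i,\psi_{ij}))_{i\le m,\,j\le J}$. Lemma 3.2 gives $\liminf V(F_n,x_n)\ge B(q_J,x)$. By monotone convergence, $\lim_JB(q_J,x)\ge B(p,x)$. This proves the lower bound in (ii).

The constant sequence $F_n=F$ satisfies (L) with limit $F^*$. Therefore $V(F,\cdot)=V(F^*,\cdot)$.

Assume (U), and pass to a subsequence realizing $\limsup V(F_n,x_n)$. Choose $p_n\in(\operatorname{gr}F_n)^m$ by Lemma 3.3. Along a further subsequence $p_n\to p$, and (U) gives $F_p\le F^*$. Consequently

$$\limsup V(F_n,x_n)\le B(p,x)+\varepsilon\le V(F^*,x)+\varepsilon=V(F,x)+\varepsilon .$$

This completes (ii).

For (iii), let $G$ be the reward $F(s+\cdot,\cdot)$ with the date $0$ removed. If no date remains, set $V(G,\cdot)=-\infty$. By Blumenthal's law, $\mathbb P^x\{\tau=0\}\in\{0,1\}$ for every stopping time $\tau$. Hence $w(s,x)=\max(F(s,x),V(G,x))$.

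If $s_n\downarrow s$ strictly, the rewards $F(s_n+\cdot,\cdot)$ satisfy (U) and (L) with limit $G$. Thus $w(s+,x)=V(G,x)$.

If $s_n\uparrow s$ strictly, they satisfy (U) and (L) with a limit that equals $G$ at positive dates and equals $\max(F(s,\cdot),\limsup_{u\uparrow s}F(u,\cdot))$ at date $0$. Blumenthal's law gives the second formula. Uniformity on compact sets follows from (i). ■

The control problem will involve larger filtrations. Call a càdlàg process $Y$ a *realization* of $X$ if it is adapted to a filtration $(\mathcal G_t)$ satisfying the usual conditions and, for every bounded stopping time $\theta$, the law of $Y_{\theta+\cdot}$ given $\mathcal G_\theta$ is $\mathbb P^{Y_\theta}$.

**LEMMA 3.4** *The function $w$ is Borel and $w\ge F$. For every realization $Y$ and stopping times $\tau\le\sigma\le\ell$,*

$$\mathbb E\{w(\sigma,Y_\sigma)\mid\mathcal G_\tau\}\le w(\tau,Y_\tau).$$

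***Proof.*** The inequality $w\ge F$ is immediate. Fix a countable base of $[0,T]\times\mathcal H$. For each basic set $O$ that meets $\operatorname{gr}F$, consider the dates of the points of $O\cap\operatorname{gr}F$. Select the largest of these dates if there is one, and otherwise a sequence of them tending to their supremum.

The selected dates, together with $\ell$, form a countable set $D$. By construction, each $(t,F(t,\cdot))\in\operatorname{gr}F$ is a limit of points $(t_n,F(t_n,\cdot))$ with $t_n\in D$ and $t_n\ge t$.

Let $D_n\uparrow D$ be finite sets containing $\ell$, and let $w_n$ be the function $w$ for $F|_{D_n}$. For each $s$ the shifted rewards satisfy (L). Thus $w_n\uparrow w$ pointwise.

Write $\bar t=\min\{u\in D_n:u\ge t\}$. Then $w_n(t,\cdot)=P_{\bar t-t}\,w_n(\bar t,\cdot)$. So $w_n$ is Borel, and

$$w_n(\tau,Y_\tau)=\mathbb E\{w_n(\bar\tau,Y_{\bar\tau})\mid\mathcal G_\tau\},$$

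and likewise for $\sigma$. By backward induction, $(w_n(u,Y_u))_{u\in D_n}$ is a supermartingale. Optional sampling between $\bar\tau$ and $\bar\sigma$ proves the inequality for $w_n$. Let $n\to\infty$. ■

***Proof of (v).*** Given Lemma 3.4 and (iii), this follows the classical argument of the general theory [10, 15].

Put $W_t=w(t,X_t)$ and $Z_t=F(t,X_t)$. These processes are progressive and $W_\ell=Z_\ell$, so $\tau^\varepsilon\le\ell$ is a stopping time. Let $\varepsilon>0$, and let $(\theta_n)$ be a maximizing sequence of stopping times. By Lemma 3.4,

$$\varepsilon\,\mathbb P^x\{\theta_n<\tau^\varepsilon\}\le\mathbb E^x(W_{\theta_n}-Z_{\theta_n})\le w(0,x)-\mathbb E^xZ_{\theta_n}\longrightarrow0 .$$

Using that lemma again,

$$w(0,x)\le\liminf\mathbb E^xW_{\theta_n}\le\liminf\mathbb E^xW_{\theta_n\wedge\tau^\varepsilon}=\mathbb E^xW_{\tau^\varepsilon}.$$

Suppose $F$ is u.s.c. from the right. We claim that $W_t\le Z_t+\varepsilon$ at $t=\tau^\varepsilon$. If this fails, there are $t_n\downarrow t$, $t_n>t$, with $W_{t_n}\le Z_{t_n}+\varepsilon$. By equicontinuity and right-continuity of the paths,

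$$w(t+,X_t)=\lim W_{t_n}\le\limsup Z_{t_n}+\varepsilon\le Z_t+\varepsilon .$$

Then (iii) gives $W_t\le Z_t+\varepsilon$, a contradiction. Thus $\tau^\varepsilon$ is $\varepsilon$-optimal.

Now suppose $F$ is u.s.c. in time, and hence jointly u.s.c. As $\varepsilon\downarrow0$, the times $\tau^\varepsilon$ increase to a stopping time $\theta\le\tau^0$. Corollary 2.3(i) and Fatou's lemma give

$$\mathbb E^xZ_\theta\ge\limsup\mathbb E^xZ_{\tau^\varepsilon}\ge w(0,x)\ge\mathbb E^xW_\theta .$$

So $\theta$ is optimal and $W_\theta=Z_\theta$ a.s. In particular $\theta=\tau^0$ a.s. ■

### 3.2. Necessity of the assumptions on the process

Assume (b). We prove (F2), (F3) and (F1), in this order.

*Step 1.* The argument uses Dini's theorem, as in the usual proof of Prokhorov's theorem. Let $(y_j)$ be dense in $E$ and let $r>0$. Put

$$\phi_n(x)=1\wedge\min_{j\le n}\frac{\rho(x,y_j)}r,\qquad u_n(x)=\sup_{\tau\le T}\mathbb E^x\phi_n(X_\tau).$$

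We have $\phi_n\downarrow0$, and a càdlàg path has relatively compact range on $[0,T]$. By Dini's theorem, $\sup_{t\le T}\phi_n(X_t)\downarrow0$. Hence $u_n\downarrow0$ pointwise. Each $u_n$ is continuous by (b), so the convergence is uniform on any compact set $K$.

Let $L_{n,r}$ be the union of the closed balls of radius $r$ centred at $y_1,\dots,y_n$. Stopping at the first exit from $L_{n,r}$, or at $T$ if earlier, shows that

$$\mathbb P^x\{X_t\notin L_{n,r}\text{ for some }t\le T\}\le u_n(x).$$

For $r=1/k$ choose $n_k$ so that the right side is at most $\varepsilon2^{-k}$ on $K$. The set $\bigcap_kL_{n_k,1/k}$ is closed and totally bounded, hence compact. Its union with $K$ satisfies (F2).

*Step 2.* For $\phi\in\mathcal C$, the functions $\sup_{\tau\le\delta}\mathbb E^x\phi(X_\tau)$ are continuous by (b). They decrease to $\phi(x)$ as $\delta\downarrow0$. Dini's theorem gives (F3), so Lemma 2.2 applies.

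*Step 3.* For $\phi\in\mathcal C$ and $t>0$, the functions

$$h_n(x)=\sup_{\tau\le t}\mathbb E^x\{\phi(X_\tau)-n(t-\tau)\}$$

are continuous by (b), and they dominate $P_t\phi$. Let $0<\delta\le t$ and $n\delta\ge2\|\phi\|$. On $\{\tau<t-\delta\}$ the reward is at most $\phi(X_t)$. Apply Lemma 2.2 at time $t-\delta$, with $d(x,y)=|\phi(x)-\phi(y)|$. It gives

$$0\le h_n-P_t\phi\le2\omega(\delta)\quad\text{on }K.$$

So $h_n\to P_t\phi$ uniformly on compact sets, and $P_t\phi$ is continuous. The proof of Theorem 3.1 is complete. ■

### 3.3. Infinite horizon and random parameters

From now on we assume (F1)–(F2).

Fix $\alpha>0$. Let $\mathcal R_\infty$ consist of the Borel functions $F$ on $[0,\infty]\times E$ such that each section lies in $\mathcal H$ or is identically $-\infty$, and

$$F(t,\cdot)\le ae^{-\alpha t},\qquad F(\infty,\cdot)=0.$$

Stopping times may now be infinite. We put $\ell=\infty$ and $w(\infty,\cdot)=0$, and impose (U) and (L) at finite dates.

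**COROLLARY 3.5** *Assertions (i), (ii), (iii) at finite dates, and (v) of Theorem 3.1 hold for $\mathcal R_\infty$. So does Lemma 3.4.*

***Proof.*** Let $F^R=F\vee0$ on $[0,R]$ and $F^R=-\infty$ afterwards. Never stopping pays zero, so

$$0\le V(F,\cdot)-V(F^R,\cdot)\le ae^{-\alpha R}.$$

The same estimate holds for the corresponding functions $w$ on $[0,R]\times E$. Also $0\le w(s,\cdot)\le ae^{-\alpha s}$. Letting $R\to\infty$ gives (i) and Lemma 3.4.

If $(F_n,F)$ satisfies (U), so does $(F_n^R,F^{R+1})$. If it satisfies (L), so does $(F_n^{R+1},F^R)$. This gives (ii).

The proofs of (iii) and (v) now apply unchanged. In the last step of (v), the inequality $\limsup Z_{\tau^\varepsilon}\le Z_\theta$ holds on $\{\theta=\infty\}$ because $Z_t\le ae^{-\alpha t}$. ■

**COROLLARY 3.6** *Let $\Lambda$ be a locally compact separable metric space. Let $(F^\zeta)_{\zeta\in\Lambda}$ lie in one class $\mathcal R$ or $\mathcal R_\infty$, with $F^\zeta(t,x)$ u.s.c. in $(\zeta,t,x)$. Then $V(F^\zeta,x)$ is u.s.c. in $(\zeta,x)$. For a realization $Y$, a $\mathcal G_0$-measurable $\zeta$ and a stopping time $\theta$,*

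$$\mathbb E\{F^\zeta(\theta,Y_\theta)\mid\mathcal G_0\}\le V(F^\zeta,Y_0).$$

*Equality holds when $\theta$ is the time $\tau^0$ computed for $F^\zeta$ along $Y$.*

***Proof.*** The first assertion follows from (U).

For compact $Q\subseteq\Lambda$, the function $F^Q=\max_{\zeta\in Q}F^\zeta$ is u.s.c. and belongs to the same class. By Lemma 3.4, the conditional expectation is at most $V(F^Q,Y_0)$ on $\{\zeta\in Q\}$. Let $Q$ range over the closures of a countable base of relatively compact open sets. If $Q_n$ shrinks to a point $\zeta$, then $(F^{Q_n},F^\zeta)$ satisfies (U). This proves the inequality.

The time $\tau^0$ is the début of a Borel set, and so is a universally measurable function of $\zeta$ and the path. The law of $Y$ given $\mathcal G_0$ is $\mathbb P^{Y_0}$. Equality therefore follows from (v). ■

## 4. Impulse control with execution delay and without decision lag

Fix a horizon $T\in(0,\infty]$, a delay $\Delta\ge0$, a compact metric action space $\Theta$, and a discount rate $\alpha\ge0$. If $T=\infty$, we require $\alpha>0$ and omit the terminal reward. We use the convention $e^{-\alpha\cdot\infty}=0$, also when $\alpha=0$.

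An order $(u,\xi)$ is placed at time $u$ and executed at time $u+\Delta$. Execution moves the process from its current position $x$ to $\Gamma(x,\xi)$. A *record* of length $k$ is a list

$$r=((u_1,\xi_1),\dots,(u_k,\xi_k)),\qquad0\le u_1\le\dots\le u_k<\infty,\quad u_k+\Delta\le T.$$

Later orders would have no effect and are excluded. Orders are executed in the sequence in which they were placed. We write $r\oplus(u,\xi)$ for the record extended by one order.

For each $k$ we are given a closed set $\mathcal K_k$ of permitted records, with $\mathcal K_0=\{\emptyset\}$. Deleting the last order of a permitted record must leave a permitted record. A decision lag $h\ge0$ is the constraint $u_{i+1}\ge u_i+h$, and $h=0$ means no constraint. Other examples are closed sets of trading dates and lags that depend continuously on the action.

A *state* is $z=(t,x,j,r)$. Here $r\in\mathcal K_k$, the first $j\le k$ orders have been executed, and $t$ is a finite time with $u_k\le t\le\beta$. We set $u_0=0$ and

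$$\beta=\beta(j,r)=\begin{cases}u_{j+1}+\Delta,&j<k,\\ T,&j=k.\end{cases}$$

A *strategy from $z$* consists of the following objects, defined on a filtered probability space satisfying the usual conditions.

- Stopping times $t\le\tau_{k+1}\le\tau_{k+2}\le\dots$ and $\mathcal G_{\tau_i}$-measurable actions $\xi_i$, which extend $r$ to permitted records. The value $\tau_i=\infty$ means that the order is never placed. We put $\tau_i=u_i$ for $i\le k$, and $\sigma_i=\tau_i+\Delta$.
- Processes $Y^i$, $i\ge j$, each a realization of $X$ in this filtration from its starting time onwards. The process $Y^j$ starts from $x$ at time $t$. For $i>j$, the process $Y^i$ starts from $\Gamma(Y^{i-1}_{\sigma_i},\xi_i)$ at time $\sigma_i$.

The controlled process $Y$ follows $Y^i$ from its starting time until $\sigma_{i+1}$. This formulation includes Robin's construction [20], which is used in [18].

A strategy is *admissible* if $\mathbb E\sum_ie^{-\alpha\sigma_i}<\infty$. For $T<\infty$ this means that the expected number of orders is finite. For an admissible strategy $\Pi$ from $(0,x,0,\emptyset)$ put

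$$J(x,\Pi)=\mathbb E\Big\{\int_0^Te^{-\alpha u}f(u,Y_u)\,du+e^{-\alpha T}g(Y_T)+\sum_{i\ge1}e^{-\alpha\sigma_i}c(Y^{i-1}_{\sigma_i},\xi_i)\Big\}.$$

Here $Y_T$ includes any executions at time $T$. We assume:

**(A1)** The functions $f$, $g$ and $c$ are bounded and continuous.

**(A2)** The map $\Gamma:E\times\Theta\to E$ is continuous.

**(A3)** There are $\kappa>0$ and $C_0$ such that, for every state $z$ and every strategy from $z$ with a bounded number of orders,

$$\mathbb E\sum_{i>k}e^{-\alpha\sigma_i}\big(c(Y^{i-1}_{\sigma_i},\xi_i)+\kappa\big)\le C_0e^{-\alpha t}.$$

Condition (A3) says that a small subsidy on each impulse does not create an unbounded gain. It holds trivially if $c\le-\kappa$. In that case inadmissible strategies have infinite expected cost, so excluding them loses nothing. Proposition 4.5 gives other sufficient conditions.

**THEOREM 4.1** *Assume (F1)–(F2) and (A1)–(A3).*

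*i) The value $\hat v(x)=\sup_\Pi J(x,\Pi)$ is bounded and continuous.*

*ii) For every $x$ there is an optimal admissible strategy. Its decisions depend only on the time, the current position and the record of orders.*

*iii) There are constants $C$ and $n_0$, independent of $x$, such that allowing at most $n$ orders reduces the value by at most $C\,2^{-\lfloor n/n_0\rfloor}$.*

We use the familiar scheme of iterating on the number of orders [8, 18, 20]. The difference from [18] is that we never locate the discontinuities in time. Theorem 3.1 lets us carry only upper semicontinuity and equicontinuity through the induction.

### 4.1. Reduction to optimal stopping problems

Put

$$H(t,x)=\mathbb E^x\Big\{\int_t^Te^{-\alpha u}f(u,X_{u-t})\,du+e^{-\alpha T}g(X_{T-t})\Big\}.$$

By Corollary 2.3, $H$ is continuous. Choose $C_1$ so that

$$\int_t^Te^{-\alpha u}\|f\|\,du+e^{-\alpha T}\|g\|\le C_1e^{-\alpha t}\quad\text{for all }t.$$

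Consider a strategy from $z$ with a bounded number of orders. Add its impulses one at a time. By the strong Markov property at $\sigma_i$, the $i$-th impulse changes the expected running and terminal reward by $\mathbb E\,\partial_iH$, where

$$\partial_iH=H(\sigma_i,Y^i_{\sigma_i})-H(\sigma_i,Y^{i-1}_{\sigma_i}),$$

and $\partial_iH=0$ if $\sigma_i=\infty$. Comparing with the strategy that places no new orders gives

$$\Big|\mathbb E\sum_{i>k}\partial_iH\Big|\le2C_1e^{-\alpha t}.\tag{1}$$

Define

$$\bar c(t,x,\xi)=e^{-\alpha t}c(x,\xi)+H(t,\Gamma(x,\xi))-H(t,x),\qquad\bar c_i=\bar c(\sigma_i,Y^{i-1}_{\sigma_i},\xi_i),$$

with $\bar c_i=0$ if $\sigma_i=\infty$. Note that $e^{\alpha t}\bar c$ is bounded. The same telescoping argument, followed by dominated convergence, shows that every admissible $\Pi$ satisfies

$$J(x,\Pi)=H(0,x)+\mathbb E\sum_{i\ge1}\bar c_i.\tag{2}$$

Put $C=C_0+2C_1+1$. By (A3) and (1), every strategy from $z$ with a bounded number of orders satisfies

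$$\mathbb E\sum_{i>k}\big(\bar c_i+\kappa e^{-\alpha\sigma_i}\big)\le Ce^{-\alpha t}.\tag{3}$$

For a function $\psi$ on states, define the reward for placing an order by

$$\mathcal M\psi(u,x,j,r)=\sup\{\psi(u,x,j,r\oplus(u,\xi)):\ r\oplus(u,\xi)\in\mathcal K_{k+1}\},$$

with $\sup\emptyset=-\infty$. Define the reward for the event forced at time $\beta$ by

$$\mathcal N\psi(x,j,r)=\begin{cases}\bar c(\beta,x,\xi_{j+1})+\psi(\beta,\Gamma(x,\xi_{j+1}),j+1,r),&j<k,\\0,&j=k.\end{cases}$$

Let $F[\psi,\chi](u,x,j,r)$ equal $\mathcal M\psi$ for $u<\beta$, equal $\max(\mathcal M\psi,\mathcal N\chi)$ for $u=\beta$, and equal $-\infty$ for $u>\beta$. At $u=\beta=\infty$ it is zero. Put

$$\mathcal S[\psi,\chi](z)=\sup_{\tau\le\beta-t}\mathbb E^xF[\psi,\chi](t+\tau,X_\tau,j,r).$$

Our system of stopping problems is

$$v_{-1}=-\infty,\qquad v_n=\mathcal S[v_{n-1},v_n],\quad n\ge0.\tag{4}$$

It defines $v_n$ explicitly, by induction on $n$ and, for fixed $n$, on the number $k-j$ of pending orders.

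### 4.2. Solution of the system

Call $\psi$ *regular* if, for each fixed pair $(j,k)$:

- $\psi$ is u.s.c. in $(t,x,r)$;
- the functions $\psi(t,\cdot,j,r)$ form an equicontinuous family;
- $e^{\alpha t}\psi$ is bounded.

**LEMMA 4.2** *Every $v_n$, $n\ge0$, is regular. The stopping problems in (4) satisfy the hypotheses of Corollary 3.6 with parameter $\zeta=(t,r)$.*

***Proof.*** We follow the induction defining (4). Fix $(j,k)$. The parameters $(t,r)$ form a closed subset of a locally compact space.

Since $\Theta$ is compact and $\mathcal K_{k+1}$ is closed, $\mathcal Mv_{n-1}$ is u.s.c. Whether it is finite does not depend on $x$. Its finite sections are suprema of functions from one equicontinuous family.

The function $\mathcal Nv_n$ is also u.s.c. with equicontinuous sections. This uses the continuity of $\bar c$ and $\Gamma$ and the compactness of $\Theta$. When $T=\infty$, it also uses that $\bar c\to0$ uniformly as $t\to\infty$.

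The rewards $F[v_{n-1},v_n](t+s,x,j,r)$ are therefore u.s.c. in $(t,r,s,x)$. They lie in one class $\mathcal R$, because $\beta-t\le\Delta$ if $j<k$ and $\beta-t\le T$ otherwise. The exception is $j=k$ with $T=\infty$, where they lie in one class $\mathcal R_\infty$.

Theorem 3.1(i) and Corollaries 3.5 and 3.6 give equicontinuity and upper semicontinuity of $v_n$. The upper bound on $e^{\alpha t}v_n$ follows from the bound on the reward. The lower bound follows by waiting until $\beta$. ■

A strategy generates a chain of states $z_0=z,z_1,z_2,\dots$, with one step for each event. An event is an order, an execution, or termination at $T$. Simultaneous orders and executions may be listed in any adapted way that respects their numbering and lists each order before its own execution. After termination the chain stays at a cemetery point, where all value functions vanish.

Let $\Sigma_m$ be the sum of the gains $\bar c_i$ collected in the first $m$ steps. Let $\nu_n$ be the step at which the $n$-th new order is placed, or the terminal step if there is no such order. Put $\nu_0=0$. Then $\nu_n\le2n+k-j+1$.

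The *feedback rule with budget $m$* is as follows. Wait until $v_m=F[v_{m-1},v_m]$ at the current state. If this value equals $\mathcal Mv_{m-1}$, place a maximizing order and reduce the budget by one. Otherwise the time is $\beta$, and the forced event takes place. Then repeat. A Borel maximizer exists, because a u.s.c. function on a closed subset of the product of a metric space and a compact metric space has a Borel selector of maxima [4, Proposition 7.33].

Such rules are realized as in [20]. Take independent uniform variables $U_i$ and a Borel map $\Phi$ such that $\Phi(x,U_i)$ has law $\mathbb P^x$. Use $\Phi$ and $U_i$ to generate $Y^i$ from its starting point. The rule determines order $i+1$ from $Y^j,\dots,Y^i$, so the construction proceeds by induction. The variable $U_i$ is independent of the earlier pieces, and later pieces depend on $Y^i$ without anticipation. Thus $Y^i$ is Markov in the filtration generated by all the pieces and orders. By (F1) and right-continuity, it is strong Markov in the usual augmentation.

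**LEMMA 4.3** *For every strategy from $z$ and all $n,l\ge0$,*

$$\mathbb E\{\Sigma_{\nu_n}+v_l(z_{\nu_n})\}\le v_{n+l}(z),\tag{5}$$

$$\mathbb E\{\Sigma_{\nu_n}+v_0(z_{\nu_n})\}=\mathbb E\sum_{j<i\le k+n}\bar c_i.\tag{6}$$

*Equality holds in (5) for the feedback rule with budget $n+l$. In particular, $v_n(z)$ is the maximum of $\mathbb E\sum_{i>j}\bar c_i$ over strategies with at most $n$ new orders.*

***Proof.*** Start with budget $n+l$ and reduce it at each order. Consider a step before $\nu_n$, with current budget $m$. Add the gain in that step to the value of the next state, computed with the updated budget. This sum is at most $F[v_{m-1},v_m]$, evaluated at the time of the event and the position just before it.

Apply Corollary 3.6 with the filtration shifted to the start of the step. The conditional expectation of the sum is at most $v_m$ at the current state, with equality for the feedback rule. Summing over the bounded number of steps proves (5) and its equality case.

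With budget zero, the only date available is $\beta$, so every step gives equality. Hence $v_0(z_{\nu_n})$ is the conditional expected gain from the orders then pending. Later orders do not alter that gain, because they are executed afterwards. This proves (6). ■

**LEMMA 4.4** *The functions $v_n$ increase to a regular function $v$ satisfying $v=\mathcal S[v,v]$. With $n_0=\lceil2Ce^{\alpha\Delta}/\kappa\rceil$,*

$$0\le v(z)-v_n(z)\le C\,2^{-\lfloor n/n_0\rfloor}e^{-\alpha t}.\tag{7}$$

***Proof.*** Monotonicity follows from Lemma 4.3. For the feedback rule with budget $m$, inequality (3) reads

$$v_m(z)-v_0(z)+\kappa\,\mathbb E\sum_{i>k}e^{-\alpha\sigma_i}\le Ce^{-\alpha t}.$$

Both $v_m-v_0$ and the expectation are non-negative. It follows that $v=\lim v_m$ is finite, and that

$$D_l:=\sup_ze^{\alpha t}\big(v(z)-v_l(z)\big)\le C.$$

Since the order times are non-decreasing, it also follows that

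$$\mathbb Ee^{-\alpha\tau_{k+n_0}}\le\frac{Ce^{\alpha\Delta}}{\kappa n_0}\,e^{-\alpha t}\le\tfrac12e^{-\alpha t}.$$

Let $m\ge n_0$. The equality case of Lemma 4.3, followed by (5), gives

$$v_m(z)=\mathbb E\{\Sigma_{\nu_{n_0}}+v_{m-n_0}(z_{\nu_{n_0}})\}\le v_{n_0+l}(z)+D_l\,\mathbb Ee^{-\alpha\tau_{k+n_0}}.$$

Letting $m\to\infty$ yields $D_{n_0+l}\le D_l/2$, which proves (7). This uniform estimate preserves regularity and allows us to pass to the limit in (4). ■

### 4.3. Proof of the control theorem and remarks

***Proof of Theorem 4.1.*** Let $z=(0,x,0,\emptyset)$. By (5) and (6), every strategy satisfies

$$\mathbb E\sum_{i\le n}\bar c_i\le v_n(z)\le v(z).$$

By (2) and dominated convergence, $J(x,\Pi)\le H(0,x)+v(z)$ for every admissible $\Pi$.

Now use the feedback rule associated with $F[v,v]$, with no budget. We do not yet know that its order times cannot accumulate. However, the construction defines every order, and each $\nu_n$ is bounded. Since $v$ is regular and $v=\mathcal S[v,v]$, the argument of Lemma 4.3 gives

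$$v(z)=\mathbb E\{\Sigma_{\nu_n}+v(z_{\nu_n})\}.$$

We have $v(z)\ge v_0(z)=0$. Using (6), and (7) with $n=0$, we obtain

$$0\le v(z)\le\mathbb E\sum_{i\le n}\bar c_i+C\,\mathbb Ee^{-\alpha\tau_n}.\tag{8}$$

Apply (3) to the first $n$ orders of this strategy. Together with (8), it gives

$$\kappa\,\mathbb E\sum_{i\le n}e^{-\alpha\sigma_i}\le2C\qquad\text{for every }n.$$

The strategy is therefore admissible, and in particular its order times have no finite accumulation point. Also $\mathbb Ee^{-\alpha\tau_n}\to0$. Letting $n\to\infty$ in (8) shows that it attains $H(0,x)+v(z)$.

Thus $\hat v(x)=H(0,x)+v(0,x,0,\emptyset)$. This function is bounded and continuous by Lemma 4.4, and (iii) follows from (7). ■

The next result shows that (A3) can hold even if some impulses earn money.

**PROPOSITION 4.5** *Assume (F1)–(F2) and (A1)–(A2). Condition (A3) holds in each of the following cases:*

*i) the constraints include a decision lag $h>0$;*

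*ii) $\sup c<0$;*

*iii) $E$ is compact, and there is $m\ge1$ such that*

$$\sum_{i=1}^mc(x_{i-1},\xi_i)<0\qquad\text{for all }x_0,\xi_1,\dots,\xi_m,\quad\text{where }x_i=\Gamma(x_{i-1},\xi_i).$$

*Conversely, suppose $E$ is compact, $\Delta\le T$ and there are no constraints. If (iii) fails, then (A3) fails for the motionless process.*

***Proof.*** In case (i), the sum $\sum_{i>k}e^{-\alpha\sigma_i}$ is at most $(1+T/h)e^{-\alpha t}$ if $T<\infty$, and at most $(1-e^{-\alpha h})^{-1}e^{-\alpha t}$ if $T=\infty$. Case (ii) is immediate.

For (iii) we use a potential function, a standard device in ergodic optimization. By compactness, choose $\kappa>0$ so that all the displayed sums are at most $-3m\kappa$. Put

$$S_n(x_0)=\max_{\xi_1,\dots,\xi_n}\sum_{i=1}^n\big(c(x_{i-1},\xi_i)+3\kappa\big),\qquad\phi=\max_{0\le n<m}S_n .$$

The function $\phi$ is continuous. Since $S_m\le0=S_0$,

$$c(x,\xi)+3\kappa+\phi(\Gamma(x,\xi))\le\phi(x).$$

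By Corollary 2.3, $\psi=n\int_0^{1/n}P_s\phi\,ds$ is uniformly within $\kappa$ of $\phi$ for large $n$. Hence

$$c(x,\xi)+\kappa\le\psi(x)-\psi(\Gamma(x,\xi)).$$

Let $\chi=n(P_{1/n}\phi-\phi)$. Then $e^{-\alpha t}\psi(x)$ is the function $H$ for the data $f=\alpha\psi-\chi$ and $g=\psi$. Inequality (1) for these data proves (A3).

If (iii) fails, then for every $m$ there is a chain of $m$ impulses with non-negative total. Ordering this chain at time $0$ makes the left side of (A3) at least $m\kappa e^{-\alpha\Delta}$ for the motionless process. ■

One cannot allow $\kappa=0$ in (A3). Take the motionless process on $[0,1]$, with a single action, no constraints, $\Delta\le T<\infty$, $\alpha=f=c=0$ and $g(x)=x$. If $\Gamma(x)=2x\wedge1$, the value is the discontinuous function $1_{\{x>0\}}$. If $\Gamma(x)=(1+x)/2$, the value is $1$ and is not attained for any $x<1$. We do not claim that (A3) is necessary for each individual problem.

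Palczewski and Stettner [18, Subsection 5.3] expected that removing the lag would leave a single discontinuity, at time $T-\Delta$. They also expected the infinite horizon problem to involve only continuous functions. Both expectations hold for the value functions of our system.

**PROPOSITION 4.6** *Under the assumptions of Theorem 4.1, suppose the only constraint is a lag $h\ge0$. Fix $(j,k)$.*

*i) If $T=\infty$, then $v$ and all $v_n$ are continuous in $(t,x,r)$.*

*ii) If $T<\infty$ and $h=0$, their restrictions to $\{t\le T-\Delta\}$ and to $\{t>T-\Delta\}$ are continuous.*

***Proof.*** By (7) it suffices to treat $v_n$. We use the induction of Lemma 4.2. Upper semicontinuity is known, so we need only verify (L) for the rewards in (4) along a sequence of states $z_q\to z$.

If $j<k$, the description of $v_n$ in Lemma 4.3 gives

$$v_n(\beta,x,j,r)=\bar c(\beta,x,\xi_{j+1})+v_n(\beta,\Gamma(x,\xi_{j+1}),j+1,r).\tag{9}$$

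Thus an order at time $\beta$ has the same value whether it is placed just before or just after that execution.

(i) Every permitted order date $u<\beta$ is a limit of permitted order dates for $z_q$. The order rewards converge by the induction hypothesis, and so does the forced reward. At a finite date $\beta$, identity (9) gives $\mathcal Mv_{n-1}\le\mathcal Nv_n$, so the forced reward is the only one that matters there. Hence (L) holds.

(ii) Put $S=T-\Delta$. The function $v_0$ is continuous by Corollary 2.3, and $v_n=v_0$ for $t>S$. So let $t_q\le S$. The intervals $[t_q,\beta_q\wedge S]$ of order dates converge to $[t,\beta\wedge S]$, and the order rewards converge by induction.

The forced reward also converges, except possibly along a subsequence with $j<k$, $\beta_q>S$ and $\beta=S$. Along such a subsequence it converges to $\mathcal Nv_0$. From a state at time $S$, the feedback rule either orders at once or never orders. Therefore $v_n\le\max(v_0,\mathcal Mv_{n-1})$ at time $S$, and (9) gives

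$$\mathcal Nv_n(x,j,r)\le\max\big(\mathcal Nv_0(x,j,r),\ \mathcal Mv_{n-1}(S,x,j,r)\big).$$

Both terms on the right are limits of rewards available from $z_q$ at dates tending to $S$. This verifies (L). ■
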